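# Compressive Learning of Multi-layer Perceptrons: The Cost of One More Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*—When a 2-layer network with unconstrained first layer weights is trained on randomly projected data, the target dimension $k$ is all that regularises that layer. We ask how the capacity of a hidden unit grows with $k$ for a general activation function $\sigma$. Linear growth is classical for monotone activations, and has been asserted for all bounded Lipschitz ones. We show that the natural dividing line is the boundedness of $t\sigma'(t)$. Under this condition, the fat shattering dimension on $k$ inputs is $k$ times that on a single input, up to an absolute constant, a change of scale, and a logarithmic term per input that does not depend on $k$. The activation may oscillate infinitely often. If $t\sigma'(t)$ is allowed to grow, however slowly, then the capacity can follow any non-decreasing function of $k$, up to a polynomial factor, and can become infinite at any prescribed dimension. The upper bound comes from a geometric theorem: every $k$-dimensional subspace of $\mathbb R^N$ is covered, to coordinate-wise relative error $\epsilon$, by $(eN/(k\epsilon))^{O(k)}$ subspaces, each spanned by $O(k)$ vectors with disjoint supports.**

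***Index Terms*—Random projection, Multi-layer perceptron, Fat shattering dimension, Leverage scores**

## I. Introduction

Random projection (RP) makes learning cheaper, and it can also take the place of a penalty on the weights. Kabán [1] used this second effect to analyse networks of the form

$$h(x)=u+\sum_{i=1}^M v_i\,\sigma(w_i^Tx).\tag{1}$$

Let $\mathcal H$ be the class of these networks on $\mathbb R^d$, with $|u|\le b$, $\|v\|_1\le C_v$, and arbitrary $M$ and $w_i$. The learner sees an i.i.d. sample only in the compressed form $\{(Rx_n,y_n)\}_{n=1}^N$, where $R\in\mathbb R^{k\times d}$ is random and independent of the sample. It searches the corresponding class $\mathcal H_R$ on $\mathbb R^k$.

Neither the inputs nor the first layer weights are bounded. The estimation error is therefore governed by the class of single units

$$\mathcal F_k=\{x\mapsto\sigma(w^Tx):w\in\mathbb R^k\}$$

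on the whole of $\mathbb R^k$. To choose $k$, one needs to know how much capacity each added dimension brings. Is this amount always the same? Could a single extra measurement turn a learnable class into an unlearnable one?

Write $[N]=\{1,\dots,N\}$. Points $x_1,\dots,x_N$ are $\gamma$-*shattered* by $\mathcal F_k$ if there are levels $s_i$ such that, for every $A\subseteq[N]$, some $f\in\mathcal F_k$ has $f(x_i)\ge s_i+\gamma$ for $i\in A$ and $f(x_i)\le s_i-\gamma$ for $i\notin A$. The supremum of such $N$ is denoted $\mathrm{fat}_k(\gamma)$. We also use the worst-case Rademacher complexity

$$\mathcal R_k(N)=\sup_{x_1,\dots,x_N\in\mathbb R^k}\mathrm E_\xi\sup_{f\in\mathcal F_k}\frac1N\sum_{i=1}^N\xi_if(x_i),$$

where the $\xi_i$ are independent uniform signs.

We call $\sigma$ *$L$-scale-Lipschitz* if

$$|\sigma(e^st)-\sigma(t)|\le L|s|\qquad\text{for all }s,t\in\mathbb R.\tag{2}$$

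For differentiable $\sigma$ this means $|t\sigma'(t)|\le L$. It holds for $\tanh$, the logistic function and threshold units, and also for $\cos\log(1+t^2)$, which oscillates without decay.

Throughout, $C$ denotes an absolute constant whose value may change between occurrences.

## II. Main results

Our first theorem reduces every target dimension to the class $\mathcal F_1$, which has one input, one weight and no bias.

**Theorem 2.1:** Let $\sigma$ be $L$-scale-Lipschitz. For all $k\ge1$ and $0<\eta<\gamma$,

$$k\,\mathrm{fat}_1(\gamma)\;\le\;\mathrm{fat}_k(\gamma)\;\le\;Ck\left(\mathrm{fat}_1(\gamma-\eta)+\log\Big(2+\frac L\eta\Big)\right).\tag{3}$$

If also $|\sigma|\le b$, then for all $n\ge1$,

$$\mathcal R_1(n)\;\le\;\mathcal R_k(kn)\;\le\;C\left(\mathcal R_1(n)+b\sqrt{\frac{\log(n(2+L/b))}{n}}\right).\tag{4}$$

Thus $kn$ examples in dimension $k$ are worth essentially the same as $n$ examples in dimension one. No logarithm of $k$ is lost, and nothing is assumed about the rate in dimension one. Units with a bias are covered by replacing $k$ with $k+1$ in the upper bounds.

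The second theorem shows that the constant $L$ cannot be replaced by any function tending to infinity.

**Theorem 2.2:** Let $\omega:[0,\infty)\to[0,\infty)$ satisfy $\omega(t)\to\infty$ as $t\to\infty$, and let $g:\{1,2,\dots\}\to\{0,1,\dots,\infty\}$ be non-decreasing. There is an infinitely differentiable $\sigma:\mathbb R\to[0,1]$, with $|\sigma'(t)|\le1$ and $|t\sigma'(t)|\le\omega(|t|)$, such that for all $k\ge1$ and $0<\gamma\le1/2$,

$$g(k)\;\le\;\mathrm{fat}_k(\gamma)\;\le\;Ck\big(g(k)+k\log(2k)\big).\tag{5}$$

In particular, the capacity can be finite for every $k$ and yet grow faster than any given function.

A single measurement can also decide learnability. Take $g(k)=0$ for $k<m$ and $g(k)=\infty$ for $k\ge m$, where $2\le m\le d$. For $k<m$, eq. (7) below gives uniform convergence at rate $N^{-1/2}$ under every distribution. For $k\ge m$, our construction provides $2N$ points in $\mathbb R^m\subseteq\mathbb R^d$ on which single units realise every $0/1$ labelling. A Gaussian $R$ is almost surely injective on $\mathbb R^m$, so this remains true after projection. Under the uniform distribution on these points, at least half of the mass is unseen. Averaging over labellings shows that every learner has expected absolute loss at least $1/4$ on some realisable problem.

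### A. Bounding the risk and the required target dimension

Condition (2) also makes the distortion caused by RP independent of the norms of the weights and inputs. Let the loss $\ell$ be bounded and $L_\ell$-Lipschitz in the prediction. Let $\hat h_R$ be an empirical risk minimiser in $\mathcal H_R$, assumed to exist as in [1].

**Corollary 2.3:** Let $|\sigma|\le b$ be $L$-scale-Lipschitz, and put

$$K_\sigma=\int_0^b\sqrt{\mathrm{fat}_1(\gamma)}\,d\gamma+b\sqrt{\log(2+L/b)}.$$

Let $R$ have i.i.d. $N(0,1/k)$ entries. For every data distribution and every $h\in\mathcal H$, on average over $R$ and the sample,

$$\begin{aligned}\mathrm E[\ell\circ\hat h_R]\le{}&\mathrm E[\ell\circ h]+CL_\ell(1+C_v)K_\sigma\sqrt{\frac kN}\\&+CL_\ell(b+L)\sum_{i=1}^M|v_i|\,\mathrm E_x\min\left\{1,\frac{\|w_i\|_2\|x\|_2}{\sqrt k\,|w_i^Tx|}\right\}.\end{aligned}\tag{6}$$

The minimum is read as $1$ when $w_i^Tx=0$.

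*Proof:* Rudelson and Vershynin [2] proved that the uniform $L_2$ entropy integral of any function class is at most a constant times the integral of the square root of its fat shattering dimension. With Dudley's inequality this gives

$$\mathcal R_k(N)\le\frac C{\sqrt N}\int_0^b\sqrt{\mathrm{fat}_k(\gamma)}\,d\gamma.\tag{7}$$

By (3) with $\eta=\gamma/2$, this is at most $CK_\sigma\sqrt{k/N}$. Since $\mathcal F_k$ contains the constant $\sigma(0)$, its absolutely convex hull has Rademacher complexity at most $2\mathcal R_k(N)+b/\sqrt N$. Symmetrisation and contraction [3] now bound the expected excess risk within $\mathcal H_R$ by the second term of (6).

It remains to compare $h$ with the network in $\mathcal H_R$ that has weights $Rw_i$. If $w^Tx\ne0$, write $(Rw)^TRx=(1+\zeta)w^Tx$. The Gaussian variance formula gives $\mathrm E\zeta^2\le2\|w\|_2^2\|x\|_2^2/(k(w^Tx)^2)$. The output of the unit changes by at most $2L|\zeta|$ if $|\zeta|\le1/2$, and by at most $2b$ in all cases. Hence it changes by at most $\min\{2b,(2L+4b)|\zeta|\}$. Taking expectations gives the last term. ∎

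Suppose that, for each $i$, the normalised margin $|w_i^Tx|/(\|w_i\|_2\|x\|_2)$ is at least $\mu$ with probability at least $1-\tau$. Then $k\ge(\mu\tau)^{-2}$ makes the last term of (6) at most $CL_\ell(b+L)C_v\tau$.

As an example, take $\sigma(t)=\cos\log(1+t^2)$, for which $L=2$. Fix scalars $x_1,\dots,x_N$ and $\gamma\le1$. For $w\ne0$, record to precision $\gamma/2$ the phase $\log w^2 \bmod 2\pi$ and the numbers $\log(1+w^2x_i^2)$ capped at $\log(1+4/\gamma)$. Record also which of them reach the cap. These numbers are monotone in $|w|$, so there are at most $CN\gamma^{-3}$ records.

At a capped point, $\log(1+w^2x_i^2)$ is within $\gamma/4$ of $\log w^2+\log x_i^2$. Equal records therefore give outputs within $\gamma$ of each other at every point. Shattering forces $2^N\le CN\gamma^{-3}$, so $\mathrm{fat}_1(\gamma)\le C\log(2/\gamma)$ and $K_\sigma\le C$. This activation has the same $\sqrt{k/N}$ guarantee as $\tanh$.

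## III. Comparison with previous work

The complexity bound in [1] is of order $\sqrt{k/N}$, and is stated for every bounded Lipschitz activation. Its proof uses the claim that composition with a Lipschitz function preserves the order of the fat shattering dimension of the linear class. The conclusion is correct for the monotone sigmoids that motivate that work. In general it fails, as the classical example $\sin(wx)$ shows [4]. Theorem 2.2 shows that assuming finite capacity in every dimension would not restore it, whereas Corollary 2.3 restores it under (2) and a one-dimensional test. A general framework for compressive learning, based on the distortion caused by RP, was later developed in [5].

Among results for unbounded weights, a bound linear in $k$ is standard for monotone activations [4]. The rate $\sqrt{k/N}$ extends to activations of bounded variation by taking differences of monotone functions. Finite sample complexity is known for networks definable in an o-minimal structure [6], [7], but such activations have only finitely many monotone pieces. For activations periodic in $\log|t|$, the model theory of the real field with a discrete multiplicative subgroup [8] offers a route to finiteness at each fixed $k$.

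These approaches start from a structural description of $\sigma$. Theorem 2.1 needs only (2), and transfers whatever capacity $\mathcal F_1$ has. We know of no earlier reduction of this kind, nor of an earlier construction with prescribed growth in $k$. Norm-based analyses such as [9], [10] allow general Lipschitz activations, but need bounds on the weights and inputs.

Our geometric theorem is motivated by tropical geometry. Over a non-Archimedean field, the coordinate-wise log-magnitudes of a linear space form a polyhedral complex whose cells are parallel to spans of indicators of disjoint sets [11], [12]. Over the reals, tropical approximation incurs errors that grow with the number of terms in a sum [13]. The main work below is to remove all such dependence on the dimension.

We borrow three known devices: partial fractions for reciprocals of linear forms [14], the tensor power bound for nearly orthogonal vectors [15], and correlated sampling [16]. Polynomial dimension counts have also been used recently to count level sets of unit vectors in a subspace [17]. Here we must treat all vectors and all scales together.

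## IV. Proof of Theorem 2.1

On a fixed sample, the pre-activations $(w^Tx_i)_{i\le N}$ form a subspace of $\mathbb R^N$. Part I approximates it by subspaces on which the problem splits into independent one-dimensional problems. Part II adds up their capacities.

### A. Part I: Covering a subspace to small relative error

A *block subspace* is the span of non-zero vectors with pairwise disjoint supports, called its *blocks*. We allow the subspace $\{0\}$. Vectors $z,\tilde z$ are *$\epsilon$-close* if $\tilde z_i=e^{s_i}z_i$ with $|s_i|\le\epsilon$ for all $i$.

An *$\epsilon$-cover* of a set is a finite family of block subspaces such that each vector of the set is $\epsilon$-close to a vector in one of them. Its *size* is the number of members, and its *order* is their largest dimension.

**Theorem 4.1:** Let $1\le k\le N$ and $0<\epsilon\le1$. Every subspace $V\subseteq\mathbb R^N$ of dimension at most $k$ has an $\epsilon$-cover of order at most $Ck$ and size at most $(eN/(k\epsilon))^{Ck}$.

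Put $\Lambda(k,N)=k\log(eN/k)$ and $\Lambda(0,N)=0$. This is non-decreasing in both arguments for $k\le N$. We use two standard counts.

- At most $e^{\Lambda(k,N)}$ subsets of $[N]$ have size at most $k$.
- Any $n$ affine functions on a space of dimension at most $k$ have at most $\sum_{j\le k}2^j\binom nj$ sign patterns in $\{-,0,+\}^n$. This is at most $(2n+1)^k$, and at most $(2en/k)^k$ if $n\ge k$.

We first show that constant precision is enough.

**Lemma 4.2:** Let $B\ge1\ge\epsilon>0$. A $B$-cover of $V$ can be turned into an $\epsilon$-cover without increasing its order, by multiplying its size by at most $(16eBN/(k\epsilon))^k$.

*Proof:* Fix a member $E$. Let $a$ be the sum of its spanning vectors, and let $j(i)$ be the first index of the block containing $i$. Suppose $z\in V$ is $B$-close to a vector of $E$. Then $z$ vanishes outside the blocks. On each block, either $z$ vanishes, or

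$$q_i=\frac{z_i/a_i}{z_{j(i)}/a_{j(i)}}\in[e^{-2B},e^{2B}].$$

Set $l_i=\lfloor\epsilon^{-1}\log q_i\rfloor$, with $l_i=0$ on vanishing blocks. Replacing $a_i$ by $a_ie^{l_i\epsilon}$ gives a block subspace containing a vector $\epsilon$-close to $z$.

The integers $l_i$ are determined by the signs of the linear functions $z_i$ and $z_i/a_i-e^{l\epsilon}z_{j(i)}/a_{j(i)}$, for integers $|l|\le2B/\epsilon+1$. There are at most $8BN/\epsilon$ such functions, and the sign pattern bound applies. ∎

For the next three lemmas, let $\dim V=k\ge1$ and suppose $V_+=V\cap(0,\infty)^N$ is non-empty. For $z\in V_+$, let $P(z)$ be the orthogonal projection onto $\mathrm{diag}(z)^{-1}V$, the space of relative perturbations of $z$. Its diagonal entries, the leverage scores, sum to $k$.

**Lemma 4.3:** Let $0<\alpha\le1$. There are at most $(eN/(k\alpha))^{Ck}$ *centres* in $V_+$ such that each $z\in V_+$ can be assigned a centre $c$ for which, with $\Delta_i=\log(c_i/z_i)$,

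$$\|P(z)-P(c)\|_{Fro}^2\le4\alpha k,\tag{8}$$

$$\sum_{i,j}P_{ij}(c)^2\min\{1,(\Delta_i-\Delta_j)^2\}\le16\alpha k.\tag{9}$$

*Proof:* Let $X\in\mathbb R^{N\times k}$ have column space $V$, and let $X_S$ denote its rows indexed by $S$. Let $\psi(z)$ be the normalisation to unit length of

$$\Big(\det X_S\Big/\prod_{i\in S}z_i\Big)_{|S|=k}.$$

All inner products $\langle\psi(z),\psi(z')\rangle$ are positive.

*Step 1: a dimension count.* Fix an integer $T\ge1$. Consider the functions $\prod_iz_i^{-m_i}$ on $V_+$, with integers $m_i\ge0$ summing to $Tk$. If the rows of $X$ in the support of $m$ are dependent, there is a relation $z_j=\sum_{i>j}\beta_iz_i$ involving only indices of that support. Multiplying by $1=\sum_{i>j}\beta_iz_i/z_j$ expresses the function through others of the same form with smaller $\sum_i i\,m_i$.

By iteration, the functions with support of size at most $k$ span all the others. Consequently the vectors $\psi(z)^{\otimes T}$ span a space of dimension at most

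$$\binom Nk\binom{Tk+k-1}{k-1}\le D:=\big(e^2(T+1)N/k\big)^k.$$

*Step 2: choosing the centres.* Take $T=\lceil16N/(k\alpha^2)\rceil$. Then $e^{2\alpha T}\ge2\alpha^2T^2\ge2e^2(T+1)N/k$, so $De^{-2\alpha kT}\le1/2$.

Suppose $n$ of the vectors $\psi(z)$ have pairwise inner products below $e^{-\alpha k}$. The Gram matrix $G$ of their $T$-th tensor powers satisfies

$$n^2=(\mathrm{tr}\,G)^2\le D\|G\|_{Fro}^2\le Dn+n^2/2.$$

Hence $n\le2D\le(eN/(k\alpha))^{Ck}$. Take the points of a maximal such family as centres. Each $z$ then has a centre $c$ with $\langle\psi(z),\psi(c)\rangle\ge e^{-\alpha k}$.

*Step 3: interpolation.* Write $\Delta=\mathrm{diag}(\Delta_i)$ and $Y_t=e^{t\Delta}\mathrm{diag}(c)^{-1}X$ for $t\in[0,1]$. Let $P_t$ project onto the column space of $Y_t$, so that $P_0=P(c)$ and $P_1=P(z)$.

For $f(t)=\log\det(Y_t^TY_t)$, differentiation gives $f'(t)=2\,\mathrm{tr}(P_t\Delta)$ and $P_t'=(I-P_t)\Delta P_t+P_t\Delta(I-P_t)$. Therefore

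$$f''(t)=4\,\mathrm{tr}\big(P_t\Delta(I-P_t)\Delta\big)=2\sum_{i,j}(P_t)_{ij}^2(\Delta_i-\Delta_j)^2.$$

Since $f$ is convex, $\varphi(t)=\frac12(f(0)+f(t))-f(t/2)$ is non-decreasing.

We have $Y_0^TY_t=Y_{t/2}^TY_{t/2}$. Thus $e^{-\varphi(t)}$ is the product of the cosines of the principal angles $\vartheta_1,\dots,\vartheta_k$ between the ranges of $P_0$ and $P_t$. By the Cauchy–Binet formula, $e^{-\varphi(1)}=\langle\psi(z),\psi(c)\rangle$, so $\varphi(1)\le\alpha k$. For every $t\in[0,1]$ it follows that

$$\|P_t-P_0\|_{Fro}^2=2\sum_l\sin^2\vartheta_l\le-2\sum_l\log\cos^2\vartheta_l=4\varphi(t)\le4\alpha k.$$

This proves (8).

By the mean value theorem for second differences, $\varphi(1)=f''(t)/8$ for some $t\in(0,1)$. At this $t$ we have $\sum_{i,j}(P_t)_{ij}^2(\Delta_i-\Delta_j)^2\le4\alpha k$. Now (9) follows from $(P_0)_{ij}^2\le2(P_t)_{ij}^2+2(P_t-P_0)_{ij}^2$. ∎

We apply Lemma 4.3 with

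$$\theta=\frac{k^2}{32N^2},\qquad\alpha=\frac\theta{64}.$$

Writing $\Lambda=\Lambda(k,N)$, there are at most $e^{C\Lambda}$ centres. Fix a centre $c$, and split $[N]$ into $J=\{i:P_{ii}(c)>\theta\}$ and its complement $\bar J$. We shall group the coordinates in $J$ into blocks, and pass those in $\bar J$ to a subspace of smaller dimension.

**Lemma 4.4:** There is a list of at most $N^2+1$ maps $\pi:J\to[N]$, each taking at most $8\Lambda$ values, with the following property. For every $z$ assigned to $c$, some listed map satisfies $|\Delta_i-\Delta_{\pi(i)}|\le1$ for all but at most $k$ indices $i\in J$.

*Proof:* Write $P=P(c)$, and put $K_{ij}=P_{ij}^2/P_{ii}$ for $i\in J$. As $P$ is an orthogonal projection, $\sum_jK_{ij}=1$ and $K_{ij}\le P_{jj}$.

Draw independent pairs $(j_t,u_t)$, $t\ge1$, where $j_t=j$ with probability $P_{jj}/k$, and $u_t$ is independently uniform on $[0,1]$. Set $\pi(i)=j_t$ for the first $t$ with $u_t\le K_{ij_t}/P_{j_tj_t}$. Each trial succeeds for $i$ with probability $1/k$, and $\Pr\{\pi(i)=j\}=K_{ij}$.

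After $t_0=\lceil k\log(N/k)\rceil$ trials, the expected number of unassigned indices is at most $Ne^{-t_0/k}\le k$. So $\pi$ takes at most $t_0+k\le2\Lambda$ values on average. For a fixed $z$, eq. (9) bounds the expected number of $i\in J$ with $|\Delta_i-\Delta_{\pi(i)}|>1$ by $16\alpha k/\theta=k/4$. By Markov's inequality, $\pi$ meets both requirements with probability at least $1/2$.

Success depends on $z$ only through the set $\{(i,j):|\Delta_i-\Delta_j|>1\}$, for which there are at most $2^{N^2}$ possibilities. With positive probability, $N^2+1$ independent maps serve them all. Discard the maps that take too many values. ∎

**Lemma 4.5:** For every $z$ assigned to $c$, there is a set $S\subseteq[N]$ of size $\lceil k/4\rceil$ such that $V^S=\{z'\in V:z'_i=0\text{ for }i\in S\}$ has dimension $\lfloor3k/4\rfloor$, and some $z'\in V^S$ satisfies $z_i'/z_i\in[1/2,3/2]$ for all but at most $k$ indices $i\in\bar J$.

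*Proof:* On $U=\mathrm{diag}(z)^{-1}V$, consider the quadratic form $q(y)=\sum_{i\in\bar J}y_i^2$. By (8), its trace is

$$\sum_{i\in\bar J}\|P(z)e_i\|_2^2\le2N\theta+8\alpha k\le\frac{k^2}{8N}.$$

Removing the top $\lfloor k/2\rfloor$ eigenvectors leaves a subspace $W\subseteq U$ of dimension $\lceil k/2\rceil$ on which $q(y)\le\frac k{4N}\|y\|_2^2$.

Let $y$ be a vertex of the polytope $W\cap[-1,1]^N$. Then $q(y)\le k/4$, so at most $k$ indices in $\bar J$ have $|y_i|>1/2$. At a vertex, $\lceil k/2\rceil$ coordinates that are linearly independent on $W$, and hence on $U$, equal $\pm1$. After changing the sign of $y$ if necessary, $\lceil k/4\rceil$ of them equal $1$. Let $S$ consist of these, and put $z_i'=z_i(1-y_i)$. ∎

*Proof of Theorem 4.1:*

*Step 1: a cover of order $C_1\Lambda$.* We claim that, for an absolute constant $C_1$, the subspace $V$ has a $1$-cover of order at most $C_1\Lambda$ and size at most $e^{C_1\Lambda}$, where $\Lambda=\Lambda(k,N)$. We use induction on $k$, for all $N\ge k$. The case $k=0$ is trivial.

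Split $V$ into its at most $(2eN/k)^k$ sign classes. For a non-zero class, delete the vanishing coordinates and flip the negative ones. The class becomes $V'_+$ for a subspace $V'\subseteq\mathbb R^{N'}$ of dimension $k'$, where $1\le k'\le k$ and $k'\le N'\le N$. Apply Lemmas 4.3–4.5 to $V'$, and choose in all possible ways:

- a centre $c$, and a map $\pi$ from its list;
- a set $S$ as in Lemma 4.5;
- an exceptional set $Z$ that is a union of two sets of size at most $k'$;
- a member $E'$ of the $1$-cover of $(V')^S$ given by induction.

For each choice, form the block subspace spanned by the coordinate vectors of $Z$, the restrictions of $c$ to the sets $\pi^{-1}(j)\setminus Z$, and the restriction of $E'$ to $\bar J\setminus Z$.

These subspaces form a $2$-cover of $V'_+$. Indeed, given $z$, let $Z$ collect the exceptions in Lemmas 4.4 and 4.5. On $Z$ we match $z$ exactly. On $\pi^{-1}(j)\setminus Z$, the vector $z$ is $1$-close to $e^{-\Delta_j}c$. On $\bar J\setminus Z$ it is $(\log2)$-close to $z'$, which is $1$-close to a vector in some $E'$.

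Undo the sign changes and deletions, take the union over sign classes, and apply Lemma 4.2 to obtain a $1$-cover of $V$. Since $N^2+1\le e^{2\Lambda}$, all the choices other than $E'$, including this refinement, number at most $e^{C_0\Lambda}$. Here $C_0$ is absolute and does not depend on $C_1$. Moreover,

$$\Lambda(\lfloor3k'/4\rfloor,N')\le\tfrac34\big(1+\log\tfrac43\big)\Lambda\le0.97\Lambda.$$

The size is therefore at most $e^{(C_0+0.97C_1)\Lambda}$, and the order is at most $(10+0.97C_1)\Lambda$. Taking $C_1=34\max\{C_0,10\}$ closes the induction.

*Step 2: reducing the order.* Choose $r_0\ge e^2$ such that $C_1\log(er)\le\sqrt r$ for all $r\ge r_0$. We show by induction on $N$, with $k$ fixed, that $V$ has a $1$-cover of order at most $r_0k$ and size at most $e^{C_2\Lambda(k,N)}$. If $N\le r_0k$, use $\mathbb R^N$ itself.

Otherwise the cover from Step 1 has order at most $N_1=\lfloor\sqrt{Nk}\rfloor$, and $k\le N_1<N$. For each member $E$, define $a$ and $j(i)$ as in Lemma 4.2. Choose a set of $N_1$ coordinates containing all the $j(i)$. By induction, the restriction of $V$ to this set has a $1$-cover of order at most $r_0k$ and size at most $e^{C_2\Lambda(k,N_1)}$.

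Map the members of that cover into $\mathbb R^N$ by $y\mapsto(a_iy_{j(i)}/a_{j(i)})_i$, with zeros outside the blocks of $E$. This map preserves disjointness of supports, so the images are block subspaces. Suppose $z$ is $1$-close to $\tilde z\in E$, and its restriction is $1$-close to $y$. Then the image of $y$ is $2$-close to $\tilde z$, and hence $3$-close to $z$.

Lemma 4.2 restores precision $1$. Since $N/k\ge e^2$, we have $\Lambda(k,N_1)\le\frac23\Lambda(k,N)$. The logarithm of the size is thus at most $(C_1+C+\frac23C_2)\Lambda(k,N)$, and the induction closes for a large absolute constant $C_2$.

A final application of Lemma 4.2 gives precision $\epsilon$. ∎

### B. Part II: From the cover to the capacity bounds

For both lower bounds, place a copy of a one-dimensional sample on each coordinate axis. The $k$ coordinates of $w$ then act independently on the $k$ copies.

*Upper bound in (3).* We may assume $F=\mathrm{fat}_1(\gamma-\eta)<\infty$. Let $x_1,\dots,x_N$ be $\gamma$-shattered at levels $s_i$, with $N\ge k$. Apply Theorem 4.1 to $V=\{(w^Tx_i)_i:w\in\mathbb R^k\}$ with $\epsilon=\eta/(L+\eta)$.

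For a member $E$ of the cover, let $\mathcal A_E$ consist of the sets $A\subseteq[N]$ for which some $\tilde z\in E$ satisfies

$$\sigma(\tilde z_i)\ge s_i+(\gamma-\eta)\ \ (i\in A),\qquad\sigma(\tilde z_i)\le s_i-(\gamma-\eta)\ \ (i\notin A).$$

By (2) and $L\epsilon\le\eta$, every subset of $[N]$ belongs to some $\mathcal A_E$.

Suppose the set system $\mathcal A_E$ shatters $Y\subseteq[N]$. Then $Y$ lies within the blocks of $E$, since $\tilde z$ vanishes elsewhere. On one block, $\tilde z_i=\lambda a_i$ for a single scalar $\lambda$. So the numbers $a_i$ indexed by the part of $Y$ in that block are $(\gamma-\eta)$-shattered by $\mathcal F_1$. Each block thus contains at most $F$ elements of $Y$, and $\mathcal A_E$ has VC dimension at most $D=\lceil Ck\rceil(F+1)$.

Either $N\le D$, or Sauer's lemma gives

$$2^N\le\Big(\frac{eN}{k\epsilon}\Big)^{Ck}\Big(\frac{eN}D\Big)^D.$$

In the latter case, $\log(er)\le2\sqrt r$ yields $N\le C\sqrt{DN}+Ck\log(1/\epsilon)$. In both cases $N\le C(D+k\log(1/\epsilon))$, which proves (3).

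*Upper bound in (4).* Let $N=kn$, fix any sample, and take the cover with $\epsilon=1/(n(2+L/b))$. Passing to the cover changes each output by at most $b/n$.

The function $U(m)=m\mathcal R_1(m)$ is non-decreasing and subadditive, so $U(m)\le(m/n+1)U(n)$. For a member $E$ with block sizes $N_j$, the variable $Z_E=\sup_{\tilde z\in E}\sum_i\xi_i\sigma(\tilde z_i)$ therefore satisfies

$$\mathrm E Z_E\le\sum_jU(N_j)\le CkU(n).$$

Changing one sign changes $Z_E$ by at most $2b$. The bounded differences inequality and the sub-Gaussian maximal inequality give

$$\mathrm E\max_EZ_E\le CkU(n)+Cb\sqrt{Nk\log(en/\epsilon)}.$$

Dividing by $N$ completes the proof of Theorem 2.1. ∎

## V. Proof of Theorem 2.2

We place narrow bumps at entries of generic matrices of rank $r$. This allows shattering in dimension $r$, while lower dimensions are unable to exploit the bumps.

### A. Part I: Construction of the activation function

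The *weight* of an integer polynomial $\sum_\mu c_\mu\mu$, where $\mu$ runs over monomials, is $\sum_\mu|c_\mu|(\deg\mu)!$.

Given a family of disjoint compact intervals, associate one variable with each interval. Call the family *$m$-free* if no non-zero integer polynomial of degree at most $m$ and weight at most $(m!)^2$ vanishes when each variable lies in its own interval. The determinant of order $m$ has weight $(m!)^2$. Hence an $m\times m$ matrix whose entries lie in $m^2$ different intervals of an $m$-free family is non-singular.

**Lemma 5.1:** Let $\mathcal I$ be a finite family of disjoint compact intervals, and let $r,n\ge1$. There are vectors $x_i\in\mathbb R^r$ for $i\in[n]$, vectors $w_A\in\mathbb R^r$ for $A\subseteq[n]$, and $\delta>0$, such that the following holds for all sufficiently large $T$. With $p_{A,i}=w_A^Tx_i$, the intervals

$$I_{A,i}=[T(p_{A,i}-\delta),\,T(p_{A,i}+\delta)]$$

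are disjoint, and lie in $(0,\infty)$ to the right of $\mathcal I$. For every $m\le r$, adding them to any $m$-free subfamily of $\mathcal I$ gives an $m$-free family.

*Proof:* There are finitely many choices of $m$, of the subfamily, and of a non-zero polynomial $Q(y,z)$ of the allowed degree and weight. Here $y$ denotes the old variables, ranging over a compact box, and $z=(z_{A,i})$ the new ones. Let $Q_j$ be the non-zero part of $Q$ of highest degree $j$ in $z$.

Treat the coordinates of all $w_A,x_i$ as indeterminates $t=(t_1,\dots,t_q)$, and expand

$$Q_j(y,p(t))=\sum_\nu c_\nu(y)\,t^\nu.\tag{10}$$

This polynomial is not zero. Indeed, fix a monomial of $Q_j$. It involves at most $j\le r$ entries of the matrix $z$, and $Q_j$ remains non-zero when all other entries are set to zero. Every matrix supported on those entries has rank at most $r$, so it is of the form $p(t)$.

In the expansion of a product $\prod_{s\le j}\sum_l(w_{A_s})_l(x_{i_s})_l$, each monomial determines the multiset of the chosen indices $l$. Its coefficient is therefore at most $j!$. Since $j!\,a!\le(j+a)!$ for every $a\ge0$, the weight of each $c_\nu$ is at most that of $Q$. By $m$-freeness and compactness, each non-zero $c_\nu$ is bounded away from zero on the box.

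Now substitute $t_a=B^{(r+1)^a}$. No indeterminate has degree above $r$ in (10), so distinct monomials become distinct powers of $B$. For large $B$ the highest power dominates, uniformly in $y$. Thus (10) does not vanish on the box, for any of the finitely many choices. For large $B$ the numbers $p_{A,i}$ are also positive and distinct.

Fix such a $B$. By compactness there is $\delta>0$ such that each $Q_j(y,z)$ stays away from zero whenever all $|z_{A,i}-p_{A,i}|\le\delta$. Decrease $\delta$ so that these ranges are disjoint and positive. Finally, $Q(y,Tz)=T^j(Q_j(y,z)+O(1/T))$ uniformly, and this is non-zero for large $T$. ∎

Enumerate the pairs of positive integers $(r,n)$ with $n\le g(r)$. Apply Lemma 5.1 to them in turn, with $\mathcal I$ the family built so far. We say that the intervals added for $(r,n)$ have *rank* $r$. By induction, for each $m$, the intervals of rank at least $m$ form an $m$-free family.

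Fix a smooth even function $\beta$, supported on $[-1,1]$ and strictly decreasing on $[0,1]$, with $\beta(0)=1$. Call $I_{A,i}$ *active* if $i\in A$. Define

$$\sigma(t)=\beta\Big(\frac{t-Tp_{A,i}}{T\delta}\Big)$$

on each active interval, and $\sigma=0$ elsewhere.

At each stage, $|\sigma'|\le\|\beta'\|_\infty/(T\delta)$ on the new intervals, and $|t\sigma'(t)|$ is bounded there independently of $T$. Taking $T$ large therefore secures both derivative conditions. It also lets us send the intervals to infinity, which makes $\sigma$ smooth.

By construction, $\sigma((Tw_A)^Tx_i)$ equals $1$ if $i\in A$, and $0$ otherwise. This proves the lower bound in (5).

### B. Part II: Upper bound on $\mathrm{fat}_k(\gamma)$

Suppose $g(k)<\infty$. Let $x_1,\dots,x_N\in\mathbb R^k$ be $\gamma$-shattered, with $N>k$. The levels $s_i$ necessarily lie in $(0,1)$. Let $V$ be the space of pre-activations, and say that $z\in V$ *meets* an interval if one of its coordinates lies in it.

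First mark all intervals of rank at most $k$. There are at most $k\sum_{n\le g(k)}n2^n\le k8^{g(k)}$ of them. Then, as long as some $z\in V$ meets $k+1$ unmarked intervals, select it together with $k+1$ coordinates lying in different unmarked intervals, and mark those intervals.

No set of $k+1$ coordinates can be selected $k+1$ times. Otherwise the selected vectors, restricted to that set, would form a square matrix of order $k+1$ and rank at most $k$. Its entries would lie in different intervals of a $(k+1)$-free family, which is impossible.

The process therefore stops with at most

$$H=k8^{g(k)}+k(k+1)\binom N{k+1}\le k8^{g(k)}+N^{k+1}$$

marked intervals. Every $z\in V$ then meets at most $k$ unmarked ones.

Define $a_i\in(0,1)$ by $\beta(a_i)=s_i$. We have $\sigma(w^Tx_i)>s_i$ exactly when $|w^Tx_i-c|<a_i\rho$ for some active interval with midpoint $c$ and radius $\rho$.

Treat the midpoints and radii of the at most $k$ unmarked active intervals that are met as free parameters, using radius zero for unused ones. Together with $w$, there are $3k$ parameters. The set $\{i:\sigma(w^Tx_i)>s_i\}$ is determined by the signs of at most $2N(H+k)$ fixed affine functions of these parameters. Hence

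$$2^N\le\big(4N(H+k)+1\big)^{3k}.$$

This gives $N\le Ck(g(k)+k\log(2N))$, and so $N\le Ck(g(k)+k\log(2k))$. The proof of Theorem 2.2 is complete. ∎

## VI. Conclusions and outlook

For scale-Lipschitz activations, each dimension retained by a random projection costs essentially the same amount of capacity, and this amount can be read off from a unit with a single weight. Under any growing bound on $t\sigma'(t)$, the cost can increase arbitrarily fast with $k$, and no test in a fixed dimension can certify learnability in all dimensions.

Some quantitative gaps remain. We have not determined whether the logarithmic terms in (3) and (4) are of the best possible order, and (5) prescribes the growth only up to a polynomial factor. Placing samples in complementary coordinate subspaces shows that $\mathrm{fat}_k(\gamma)$ is always superadditive in $k$. We do not know whether every superadditive function occurs up to a constant factor.
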